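\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}[1][Proof]{\begin{trivlist}
\item[\hskip \labelsep {\bfseries #1}]}{\hfill$\square$\end{trivlist}}

\begin{document}
\title{A Short Proof of the Lowest Entropy Bound\\ with Application to Innovation Representation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Entropy is usually hard to minimize under linear constraints. In this work we study a finite
distribution whose probabilities are confined to intervals, where the lower endpoints and the
upper endpoints are both nondecreasing. A theorem of Painsky, Rosset and Feder states that, if
these constraints are feasible, the entropy is minimized by placing the first probabilities at
their lower bounds and the last ones at their upper bounds, with one free probability in between.
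We prove it by repeating a single step: pour mass from the first open symbol into the last one,
until one of them meets its bound. The proof needs only the definition of concavity. It involves
no sorting, majorization, derivatives or compactness. Under the same assumptions, this step also
identifies all the minimizers and covers every R\'enyi entropy.
\end{abstract}

\section{Introduction}

\IEEEPARstart{C}{onsider} a distribution $\beta=(\beta_1,\dots,\beta_B)$ about which we know only
that $a_i\le\beta_i\le b_i$ for every $i$. We would like to find its lowest possible entropy.
Painsky, Rosset and Feder \cite{PRF} met this question while representing a discrete process as a
memoryless innovation that drives a deterministic system. Finding the innovation of least entropy
is an NP-hard coupling problem, which also arises in causal inference \cite{KDVH}. They therefore
relax it to interval constraints, and solve the relaxation in closed form when both sequences
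$(a_i)$ and $(b_i)$ are nondecreasing \cite[Theorem 2]{PRF}. This is the theorem that we prove
here. (The other theorem of \cite{PRF}, on shaping a variable to a uniform one, is quoted there
from Shayevitz and Feder \cite{SF}.)

The result has been approached in several ways. The proof in \cite[Appendix C]{PRF} treats upper
bounds first and two-sided bounds second. At each stage it compares the vertices of the binary
problem case by case, and then passes to larger alphabets. Earlier, Xiang, Ceberio and Kreinovich
\cite{XCK} gave linear-time algorithms for the range of the entropy over intervals, where the
minimum requires that the intervals not be nested. Xiang \cite{Xiang} studied symmetric convex and
concave functions under interval uncertainty. Exchanging mass between two coordinates is a familiar
tool in such problems. The shortest earlier route that we know is through majorization. Bianchi,
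Cornaro and Torriero \cite[Theorem 2]{BCT} showed that the same vector majorizes every sorted
feasible vector. The theorem follows once this is combined with a sorting argument and with the
Hardy--Littlewood--P\'olya inequality \cite{HLP,MOA}.

In this work we give a direct proof that uses none of these results. The usual reason for sorting
is that a transfer of mass is known to lower the entropy when it goes from a smaller probability to
a larger one. We observe that, for ordered intervals, it does not matter which probability is
larger. A transfer from an earlier symbol to a later one never raises the entropy, \emph{provided
that it is continued until it meets a bound}. Such a transfer also settles one symbol, so $B-1$ of
them finish the proof.

\section{Problem Formulation}

Let $B\ge1$, and let $a=(a_1,\dots,a_B)$ and $b=(b_1,\dots,b_B)$ satisfy
\begin{equation}
\label{bounds}
0\le a_i\le b_i\quad\text{for all } i,\qquad \sum_{i=1}^B a_i\le 1\le\sum_{i=1}^B b_i ,
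\end{equation}
\begin{equation}
\label{order}
a_1\le\dots\le a_B,\qquad b_1\le\dots\le b_B .
\end{equation}
These are the hypotheses of \cite[Theorem 2]{PRF}, where the last sum in (\ref{bounds}) is
misprinted as $\sum\beta_i$. We call $\beta$ \emph{feasible} if $\sum_i\beta_i=1$ and
$a_i\le\beta_i\le b_i$ for all $i$. By (\ref{bounds}), the segment from $a$ to $b$ contains a
feasible vector. Our objective is
\[
H(\beta)=\sum_{i=1}^B\phi(\beta_i),\qquad \phi(x)=-x\log x,\quad \phi(0)=0 ,
\]
where $\phi$ is strictly concave on $[0,1]$. A \emph{threshold vector} with index
$k\in\{1,\dots,B\}$ is a feasible vector of the form
\begin{equation}
\label{threshold}
(a_1,\dots,a_{k-1},\;\beta_k,\;b_{k+1},\dots,b_B).
\end{equation}
Notice that feasibility forces $\beta_k=1-\sum_{i\ne k}\beta_i$.

\section{Lowest Entropy over Ordered Intervals}

\subsection{The Bound}
\label{bound_section}

\begin{theorem}
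\label{main}
Assume (\ref{bounds}) and (\ref{order}). Then there is exactly one threshold vector $\beta^*$, and
$H(\beta^*)\le H(\beta)$ for every feasible $\beta$.
\end{theorem}

\begin{proof}
Start from any feasible $\beta$, and call all the indices \emph{open}. While more than one index is
open, let $i$ be the first open index and $j$ the last, and replace $\beta_i,\beta_j$ by
\begin{equation}
\label{step}
u=\beta_i-\delta,\qquad v=\beta_j+\delta,\qquad\text{where }
\delta=\min\{\beta_i-a_i,\;b_j-\beta_j\}\ge0 .
\end{equation}
The vector stays feasible, and $u=a_i$ or $v=b_j$. Close $i$ if $u=a_i$, and close $j$ otherwise.

This step does not raise the entropy. If $u=a_i$, then $u\le a_j\le\beta_j$. If $v=b_j$, then
$v\ge b_i\ge\beta_i$, which again gives $u\le\beta_j$ because $u+v=\beta_i+\beta_j$. Hence
$u\le\beta_j\le v$, and for some $\lambda\in[0,1]$,
\begin{equation}
\label{mix}
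\beta_j=\lambda u+(1-\lambda)v,\qquad \beta_i=(1-\lambda)u+\lambda v .
\end{equation}
Applying the concavity of $\phi$ to both equations and adding, we get
$\phi(\beta_i)+\phi(\beta_j)\ge\phi(u)+\phi(v)$.

After $B-1$ steps a single index $k$ is open. The indices before it were closed at their lower
bounds, and those after it at their upper bounds. We have therefore reached a threshold vector
whose entropy is at most that of the starting vector.

Finally, there is only one threshold vector. Two with the same index clearly agree. If $q,q'$ have
indices $k<k'$, then $q_l\ge a_l=q'_l$ for $l<k'$ and $q_l=b_l\ge q'_l$ for $l\ge k'$. Both sum to
one, so $q=q'$.
\end{proof}

For example, let $a=(.05,.10,.10,.20)$ and $b=(.40,.40,.45,.50)$. One run of the procedure, with
closed entries underlined, is
\[
(.35,.25,.15,.25)\to(.10,.25,.15,\underline{.50})\to
(\underline{.05},.25,.20,\underline{.50})\to
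(\underline{.05},\underline{.10},.35,\underline{.50}).
\]
The first step takes mass from $.35$ and gives it to $.25$. A small transfer in this direction
would raise the entropy, but the complete transfer lowers it.

Neither half of (\ref{order}) can be dropped. Take $a=(0,.2)$, $b=(1,.6)$, or take $a=(.4,0)$,
$b=(.8,1)$. In both cases the threshold vector is $(.4,.6)$, while $(.8,.2)$ is feasible and has a
lower entropy.

\subsection{Uniqueness and Other Objectives}

The proof of Theorem \ref{main} is complete as it stands. We now record two further consequences of
(\ref{mix}). The first describes the case of equality.

\begin{proposition}
\label{unique}
Assume (\ref{bounds}) and (\ref{order}). A feasible vector minimizes $H$ if and only if it is a
permutation of $\beta^*$. In particular, $\beta^*$ is the only minimizer with nondecreasing entries.
\end{proposition}

The proof is given in Appendix A. Permutations must be allowed here: for $a=(0,0)$ and $b=(1,1)$,
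the vector $(1,0)$ is a minimizer but not a threshold vector. The ``if and only if'' statement in
\cite[Appendix C]{PRF} should thus be read with the probabilities listed in nondecreasing order.

Next, recall that a real function $G$ on the probability simplex is \emph{quasi-concave} if
$G(\lambda x+(1-\lambda)y)\ge\min\{G(x),G(y)\}$ for all $x,y$ and all $\lambda\in[0,1]$.

\begin{proposition}
\label{general}
Assume (\ref{bounds}) and (\ref{order}). Then $\beta^*$ minimizes every symmetric quasi-concave
function over the feasible vectors. In particular, it minimizes the R\'enyi entropy $H_\alpha$ for
every $\alpha\in[0,\infty]$.
\end{proposition}

The proof is given in Appendix B. Taking $G$ to be minus the sum of the $m$ largest entries, for
$m=1,\dots,B$, we see that $\beta^*$ majorizes every feasible vector. This recovers the result of
\cite{BCT} for probability vectors.

\section{Application to Innovation Representation}

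Let $P_1,\dots,P_R$ be the conditional distributions of the next symbol of a finite-alphabet
process, one for each possible history. We call a random variable $Y$ on $\{1,\dots,B\}$ a
\emph{lossless innovation} if there are functions $g_1,\dots,g_R$ such that $g_r(Y)\sim P_r$ for
every $r$. Fix $B$ for which such a variable exists, and list the probabilities of each one in
nondecreasing order.

Let $a_i$ and $b_i$ be the infimum and the supremum of the $i$-th probability over all these
variables. Then (\ref{bounds}) holds, and so does (\ref{order}), since an infimum or a supremum of
nondecreasing sequences is nondecreasing. Theorem \ref{main} gives
\[
H(Y)\ge H(\beta^*)
\]
for every lossless innovation on $B$ symbols. This is the lower bound of \cite[Section V-E]{PRF}.
By Proposition \ref{general}, it also holds for the R\'enyi entropies, which measure the simplicity
of the noise in Entropic Causal Inference \cite{KDVH}. As in \cite{PRF}, the endpoints $a_i,b_i$
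must be computed separately, and $\beta^*$ need not be the distribution of a lossless innovation.

\section{Discussion}

In this work we reprove a known theorem, so its contribution is the argument. Let us compare it
with the majorization route. Written in full, that route has four parts:
\begin{enumerate}
\item show that sorting a feasible vector keeps it feasible;
\item construct $\beta^*$, and check that it is feasible and sorted;
\item compare its partial sums with those of a sorted feasible vector, on each side of $k$;
\item deduce the entropy inequality from the Hardy--Littlewood--P\'olya inequality in $B$ variables.
\end{enumerate}
In Section \ref{bound_section}, parts 1 and 3 disappear. The procedure itself produces $\beta^*$,
so part 2 is replaced by the remark that it is unique. Part 4 shrinks to its two-variable case,
which is the definition of concavity applied twice. Another natural route is to take a minimizer,
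sort it, and perturb it. This needs compactness, part 1 and strict concavity, and the proof of
Theorem \ref{main} uses none of them.

The ingredients of our argument are classical. Transfers between two coordinates go back to
Muirhead and Dalton (see \cite[Chapter 1]{MOA}). Hardy, Littlewood and P\'olya \cite{HLP} use
transfers that settle one coordinate at a time, to connect two sorted vectors that are already
known to be related by majorization. The reduction to pairs of symbols also appears in \cite{PRF}.
The saving comes from pairing the two outermost open symbols and continuing each transfer up to a
bound. The order of the endpoints then gives $u\le\beta_j\le v$ directly, and the probabilities
never have to be ranked.

\section*{Appendix A}

We prove Proposition \ref{unique}. A permutation of $\beta^*$ has the same entropy as $\beta^*$, so
if it is feasible then it is a minimizer.

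Conversely, run the procedure from a minimizer. No step can lower the entropy, so at each step both
concavity inequalities obtained from (\ref{mix}) are equalities. Since $\phi$ is strictly concave,
either $u=v$ or $\lambda\in\{0,1\}$. In each case $(u,v)$ equals $(\beta_i,\beta_j)$ or
$(\beta_j,\beta_i)$. Every step therefore permutes the entries, and the starting vector is a
permutation of $\beta^*$.

Finally, $\beta^*$ is nondecreasing, because (\ref{order}) and $a_k\le\beta^*_k\le b_k$ give
\[
a_1\le\dots\le a_{k-1}\le\beta^*_k\le b_{k+1}\le\dots\le b_B .
\]
It is thus the only nondecreasing permutation of itself. \hfill$\square$

\section*{Appendix B}

We prove Proposition \ref{general}. Let $G$ be symmetric and quasi-concave. Let $\beta$ and
$\beta'$ be the vectors before and after a step (\ref{step}), and let $\beta''$ be $\beta'$ with
entries $i$ and $j$ exchanged. By (\ref{mix}), $\beta=(1-\lambda)\beta'+\lambda\beta''$. Hence
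\[
G(\beta)\ge\min\{G(\beta'),G(\beta'')\}=G(\beta').
\]
No step raises $G$, and the procedure ends at $\beta^*$. This proves the first claim.

The R\'enyi entropies are symmetric, so it remains to check that they are quasi-concave. For
$0<\alpha<1$, $H_\alpha(\beta)=\frac{1}{1-\alpha}\log\sum_i\beta_i^\alpha$ is an increasing
function of a concave function. For $1<\alpha<\infty$ it is a decreasing function of a convex
function, and so is $H_\infty(\beta)=-\log\max_i\beta_i$. The entropy $H_1=H$ is concave. Lastly,
$H_0$ is the logarithm of the support size, and the support of a mixture contains the support of
each component that has positive weight. \hfill$\square$

\begin{thebibliography}{9}

\bibitem{PRF}
A.~Painsky, S.~Rosset, and M.~Feder, ``Innovation representation of stochastic processes with
application to causal inference,'' arXiv preprint, Nov. 2018.

\bibitem{KDVH}
M.~Kocaoglu, A.~G. Dimakis, S.~Vishwanath, and B.~Hassibi, ``Entropic causal inference,'' in
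\emph{Proc. AAAI Conference on Artificial Intelligence}, 2017.

\bibitem{SF}
O.~Shayevitz and M.~Feder, ``Optimal feedback communication via posterior matching,''
\emph{IEEE Transactions on Information Theory}, vol.~57, no.~3, pp.~1186--1222, 2011.

\bibitem{XCK}
G.~Xiang, M.~Ceberio, and V.~Kreinovich, ``Computing population variance and entropy under interval
uncertainty: Linear-time algorithms,'' \emph{Reliable Computing}, vol.~13, no.~6, pp.~467--488,
2007.

\bibitem{Xiang}
G.~Xiang, ``Fast computation of exact ranges of symmetric convex and concave functions under
interval uncertainty,'' University of Texas at El Paso, Tech. Rep. UTEP-CS-06-33, 2006.

\bibitem{BCT}
M.~Bianchi, A.~Cornaro, and A.~Torriero, ``Majorization under constraints and bounds on the second
Zagreb index,'' \emph{Mathematical Inequalities \& Applications}, vol.~16, no.~2, pp.~329--347,
2013. Theorem numbering follows arXiv:1105.1888.

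\bibitem{HLP}
G.~H. Hardy, J.~E. Littlewood, and G.~P\'olya, \emph{Inequalities}, 2nd~ed. Cambridge University
Press, 1952.

\bibitem{MOA}
A.~W. Marshall, I.~Olkin, and B.~C. Arnold, \emph{Inequalities: Theory of Majorization and Its
Applications}, 2nd~ed. Springer, 2011.

\end{thebibliography}

\end{document}
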